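\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\CW{\mathcal{W}}
\def\RE{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Worst-Case Bounds for Flow Formulations of Separable Optimal Transport on $d$-dimensional Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auricchio, Bassetti, Gualandi and Veneroni showed that optimal transport with a separable cost, between histograms with $n=N^d$ bins, is a minimum cost flow problem on a $(d+1)$-partite graph with $dN^{d+1}$ arcs. This paper determines how far other flow networks can improve on that graph in the worst case.

For every $N\ge2$ and $d\ge1$, we give an open set of separable costs with zero diagonal on which their graph has exactly the minimum number of arcs minus nodes among all connected exact networks. The competing networks may be tailored to the cost and may have cycles, capacities and auxiliary nodes. On this set, at most a fraction $1/N$ of the arcs can be saved. For uncapacitated networks with relative error $\eps\le1/100$, $N\ge4$, and axis costs that vanish on the diagonal and lie in $[1,3/2)$ elsewhere, the worst-case number of arcs is $\Theta(dN^{d+1}\min\{1,\log(1/\eps)/\log N\})$. Genericity alone does not force a large network: for fixed $d\ge3$, a second open set of separable costs has exact networks with $n^{1+o(1)}$ arcs. The lower bounds do not cover the squared Euclidean cost on the regular grid.
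\end{abstract}

\section{Introduction}
Kantorovich-Wasserstein distances are a standard tool for comparing images and other histograms. An exact evaluation amounts to a minimum cost flow problem, and the size of the flow network largely decides which instances fit in memory. The obvious network on $n$ bins has $n^2$ arcs. Smaller ones are known for the $\ell_1$ ground distance \cite{LO}, for the $\ell_\infty$ and $\ell_2$ distances \cite{BGV}, and for truncated distances \cite{PW}.

Auricchio, Bassetti, Gualandi and Veneroni \cite{ABGV} gave a reduction that works for \emph{every} separable cost on a grid with $n=N^d$ bins. Mass is moved along one axis at a time, through a $(d+1)$-partite graph with $(d+1)n$ nodes and $dN^{d+1}$ arcs. This is the $(\min,+)$ form of Yates's algorithm for Kronecker products \cite{Yates}, and its arc count enters recent running time bounds for Wasserstein distances \cite{JP}. Over fields, Yates's algorithm can be beaten by circuits that mix the axes (see \cite{AL} and its references). One may ask whether the same happens for flow networks.

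In this paper, we answer this question with three results.
\begin{enumerate}
\item Suppose that the axis costs vanish on the diagonal and lie in $[1,3/2)$ elsewhere, and that round trips on different axes have different costs. Then, measured by arcs minus nodes, nothing is gained over treating every grid line separately (Theorem~\ref{thm:add}). For all costs in this range outside finitely many hyperplanes, the graph of \cite{ABGV} therefore has exactly the minimum number of arcs minus nodes, and every exact network has at least $(1-1/N)\,dN^{d+1}$ arcs (Corollary~\ref{cor:opt}).
\item For costs in the same range and uncapacitated networks, we find the worst-case number of arcs at each small relative error, up to absolute constants (Theorem~\ref{thm:apx}). Costs with $O(\log N)$ bits already require $\Omega(dN^{d+1})$ arcs.
\item Outside this range, lines can share almost all their arcs, even when the entries of the cost are rationally independent. For fixed $d$, an open set of separable costs has exact networks with $N^{d+o(1)}$ arcs if $d\ge3$, and $N^{5/2+o(1)}$ arcs if $d=2$ (Theorem~\ref{thm:small}).
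\end{enumerate}

The closest earlier lower bounds that we know concern rectifier networks, that is, costs with values $0$ and $\infty$ \cite{JS}. The hardest $N\times N$ matrices of this kind need $\Theta(N^2/\log N)$ arcs. Direct product theorems, such as the one of Chistikov, Iv\'an, Lubiw and Shallit \cite{CILS}, turn this into $\Omega(N^{d+1}/\log N)$ for a separable cost. They charge the network for only one of the $d$ axes. Counting real parameters removes the logarithm, as we recall at the end of Section~3, but again charges one axis. A bound $\Omega(d2^d)$ that involves all axes is known for one cost with $N=2$, the disjointness matrix \cite{BF,Sel}. The classical bounds for $(\min,+)$ matrix products \cite{Kerr,JSn} treat the matrix entries as variables, so they do not apply to a network designed for one cost. Two-hop structures for product metrics are studied in \cite{Wang}. What is new in Theorem~\ref{thm:add} is that the contributions of all lines in all directions add up exactly, for every $N$ and $d$ and without a restriction on depth.

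Section~2 fixes the model. Section~3 proves the additivity theorem and its corollary. Section~4 treats approximate networks, Section~5 constructs the small networks, and Section~6 concludes. Two routine lemmas are proved in the Additional Material.

\section{Flow Formulations: an Overview}
Let $X$ be a set of $n$ bins and let $c:X\times X\to\RE$. For probability vectors $\mu,\nu$ on $X$, we write $\CW_c(\mu,\nu)$ for the minimum of $\sum c(x,y)\pi(x,y)$ over all couplings $\pi$ of $\mu$ and $\nu$.

A \emph{network} is a finite directed multigraph $G=(V,A)$ with real arc costs, capacities in $[0,\infty]$, and nodes $s_x,t_x\in V$ for each bin $x$. These nodes need not be distinct. We always assume that the underlying undirected graph is connected. Let $\Phi_G(\mu,\nu)$ be the minimum cost of a flow with supply $\mu(x)$ at $s_x$ and demand $\nu(x)$ at $t_x$ for every $x$. The network is \emph{exact} for $c$ if $\Phi_G=\CW_c$. Thus it may depend on $c$ in any way, but not on $\mu$ and $\nu$. An uncapacitated network is exact if and only if it has no negative cycle and $\dist(s_x,t_y)=c(x,y)$ for all $x,y$.

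The \emph{excess} of a network and of a cost are
\[
\beta(G)=|A|-|V|+n,\qquad \beta(c)=\min\{\beta(G): G\text{ is exact for }c\}.
\]
Up to the constant $n-1$, the excess is the cyclomatic number $|A|-|V|+1$, which counts the nonbasic arcs in the Network Simplex algorithm.

Let $U=\{1,\dots,N\}$ with $N\ge2$. A cost on $X=U^d$ is \emph{separable} if
\[
c(x,y)=\sum_{i=1}^d\Delta_i(x_i,y_i).
\]
A \emph{line} along axis $i$ is a set of $N$ bins obtained by fixing the other coordinates. The graph of \cite{ABGV} consists of $d+1$ copies of $X$. Between copies $i$ and $i+1$ it has one complete bipartite graph, with costs $\Delta_i$, for each line along axis $i$. It is exact, and its excess is $dN^d(N-1)$.

We call a separable cost \emph{flat} if
\begin{equation}\label{eq:flat}
\Delta_i(a,a)=0,\qquad 1\le\Delta_i(a,b)<\tfrac32\quad\text{for all $i$ and all }a\ne b,
\end{equation}
and \emph{nonresonant} if
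\begin{equation}\label{eq:res}
\Delta_i(a,b)+\Delta_i(b,a)\ne\Delta_j(p,q)+\Delta_j(q,p)\quad\text{whenever } i\ne j,\ a\ne b,\ p\ne q.
\end{equation}

A flat cost and its axis costs are \emph{quasi-metrics}: they vanish on the diagonal, are positive elsewhere, and satisfy the triangle inequality. A \emph{realization} of a quasi-metric $c$ on $X$ is a connected digraph with real arc costs such that $X$ is a subset of its nodes, every directed cycle has positive cost, and $\dist(x,y)=c(x,y)$ on $X$. Its nodes outside $X$ are called \emph{inner}. A realization is an exact uncapacitated network with $s_x=t_x=x$. Conversely, passing to a residual graph gives the following lemma, proved in the Additional Material.

\begin{lemma}\label{lem:normal}
If $G$ is exact for a quasi-metric $c$, then the nodes $s_x$ are distinct, and $c$ has a realization $H$ with $\beta(H)\le\beta(G)$.
\end{lemma}

For a realization $H$, let $Z(H)$ be the space of real vectors on its arcs that satisfy flow conservation at every inner node. These equations are independent because $H$ is connected and has at least one bin. Hence
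\begin{equation}\label{eq:dim}
\dim Z(H)=\beta(H).
\end{equation}

\section{Optimality of the $(d+1)$-partite Graph}
A \emph{move} is an ordered pair $e=(x,y)$ of bins that differ in exactly one coordinate. Its \emph{source} is $x$, its \emph{target} is $y$, and it lies on exactly one line. Two moves $(x,y)$ and $(x',y')$ are \emph{opposite} if the four bins agree outside two axes $i\ne j$, and their coordinates on these axes are
\begin{equation}\label{eq:opp}
x=(a,p),\quad y=(b,p),\quad x'=(b,q),\quad y'=(a,q),\qquad a\ne b,\ p\ne q.
\end{equation}

\begin{lemma}\label{lem:moves}
Let $c$ be flat.
\begin{enumerate}
\item[(a)] Let $(x,y)$ and $(x',y')$ be moves on different lines, with $x\ne y'$, $x'\ne y$ and $c(x,y')+c(x',y)<3$. Then they have the same source, have the same target, or are opposite.
\item[(b)] Suppose that a set of moves involves at least two lines, and that any two of its members on different lines have the same source or the same target. Then either all members have the same source or all have the same target, but not both.
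\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $x\ne x'$ and $y\ne y'$, so that the four bins are distinct. Each differing coordinate costs at least $1$, so $(x,y')$ and $(x',y)$ are moves. If $x'$ were on the line of $(x,y)$, then $y'$, which is adjacent to both $x$ and $x'$, would be on it too. This is excluded. Hence $x$ and $x'$ differ in exactly two coordinates, and $y,y'$ are their two common neighbours. This is \eqref{eq:opp}.

(b) By symmetry, suppose that $(o,y)$ and $(o,y')$ are members on lines $\ell\ne\ell'$. These lines meet only in $o$. Let $f$ be a member whose source is not $o$. It is not on both lines, say not on $\ell'$, so its target is $y'$. Since $y'\notin\ell$, it is not on $\ell$ either, so its target is also $y$. This is a contradiction. Finally, distinct moves cannot share both ends.
\end{proof}

Now fix a realization $H$ of a flat, nonresonant cost. Break ties between shortest paths by a small generic perturbation of the arc costs, so that every subpath of a chosen path is the chosen path between its ends. Let $P_e$ be the chosen path of the move $e$. We say that $e$ \emph{passes through} the nodes of $P_e$. Since $c(e)<2$, the only bins on $P_e$ are its ends.

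\begin{lemma}\label{lem:meet}
Let $e=(x,y)$ and $e'=(x',y')$ be moves on different lines that pass through an inner node $w$.
\begin{enumerate}
\item[(a)] They have the same source, have the same target, or are opposite.
\item[(b)] If they are opposite, then at most one other move passes through $w$, and it is $(x,y')$ or $(x',y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Exchanging the parts of the two paths after $w$ gives walks from $x$ to $y'$ and from $x'$ to $y$, of total cost $c(e)+c(e')<3$. Suppose that $x=y'$. The two lines then cross at $x$, so $c(x',y)=c(e')+c(e)$. The first walk is closed and nonempty, so its cost is positive. The second therefore costs less than $c(x',y)$, which is impossible. In the same way $x'\ne y$, and Lemma~\ref{lem:moves}(a) applies.

(b) Use the notation \eqref{eq:opp}, and let $f$ pass through $w$. Suppose first that $f$ is along axis $i$. Distinct parallel lines are disjoint. So, by (a), if $f$ is not on the line of $e'$, then it is opposite to $e'$ and changes $a$ into $b$. If it is not on the line of $e$, then it changes $b$ into $a$. It follows that $f\in\{e,e'\}$.

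If $f$ is along another axis, it is opposite to neither move. It then shares its source or its target with each of them, so it is $(x,y')$ or $(x',y)$. If both of these pass through $w$, then
\[
c(x,y)+c(x',y')=\dist(x,w)+\dist(x',w)+\dist(w,y)+\dist(w,y')=c(x,y')+c(x',y),
\]
contrary to \eqref{eq:res}.
\end{proof}

Different lines may therefore share arcs. The main theorem shows that this sharing never lowers the excess.

\begin{theorem}\label{thm:add}
For every flat, nonresonant separable cost $c$ on $U^d$,
\[
\beta(c)=N^{d-1}\sum_{i=1}^d\beta(\Delta_i).
\]
\end{theorem}
\begin{proof}
For the upper bound, place an optimal realization of $\Delta_i$ on each line along axis $i$, with disjoint sets of inner nodes. Splitting paths and cycles at the bins and using the triangle inequality shows that the result is a realization of $c$. The excess of a realization is its number of arcs minus its number of inner nodes, so the excesses add up.

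For the lower bound, by Lemma~\ref{lem:normal} it is enough to consider a realization $H$ with paths $P_e$ as above. For a line $\ell$ along axis $i$, let $H_\ell$ be the union of the paths of the moves on $\ell$. It is a realization of $\Delta_i$. By \eqref{eq:dim}, $Z(H_\ell)$ is a subspace of $Z(H)$ of dimension at least $\beta(\Delta_i)$. It remains to prove that the sum of these subspaces is direct.

Suppose that $F_\ell\in Z(H_\ell)$ and $\sum_\ell F_\ell=0$. Then
\begin{equation}\label{eq:cancel}
\text{if $F_\ell$ is nonzero on an arc, so is $F_{\ell'}$ for some $\ell'\ne\ell$.}
\end{equation}
Call $\ell$ \emph{active} at an inner node $w$ if $F_\ell$ is nonzero on an arc incident with $w$. Let $\mathcal M(w)$ be the set of moves that pass through $w$ and whose lines are active at $w$.

\emph{Step 1: no set $\mathcal M(w)$ contains two opposite moves.}
Suppose that $e,e'\in\mathcal M(w)$ are opposite, with lines $\ell,\ell'$. Take $w$ to be the first node of $P_e$ with this property. By Lemma~\ref{lem:meet}(b), $e$ is the only move of $\ell$ through $w$. Thus $H_\ell$ has exactly one arc entering $w$ and one leaving it, and by conservation $F_\ell$ is nonzero on both. The same holds for $\ell'$.

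If $P_e$ and $P_{e'}$ entered $w$ by the same arc, its tail $v$ would be an inner node, because their sources differ. We would have $e,e'\in\mathcal M(v)$, against the choice of $w$. So the two entering arcs differ. By \eqref{eq:cancel}, each lies on the path of a move other than $e$ and $e'$. But at most one such move passes through $w$, and its path enters $w$ only once. This is a contradiction.

\emph{Step 2: every set $\mathcal M(w)$ is empty.}
A nonempty $\mathcal M(w)$ involves at least two lines, by \eqref{eq:cancel}. By Step~1 and Lemmas~\ref{lem:meet}(a) and~\ref{lem:moves}(b), its members have a common source or a common target.

Suppose that they have a common source $o$, and let $\ell$ be active at $w$. Only one arc of $H_\ell$ enters $w$, namely the last arc of the chosen path from $o$ to $w$. By conservation, $F_\ell$ is nonzero on some arc $(w,w')$. By \eqref{eq:cancel}, so is $F_{\ell'}$ for some $\ell'\ne\ell$. This arc is therefore used by a move of $\ell$ and by a move of $\ell'$, both with source $o$. Their targets differ, so $w'$ is an inner node. Both moves belong to $\mathcal M(w')$, so this set is also nonempty with common source $o$.

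The chosen path from $o$ to $w'$ has one more arc than the one to $w$. Repeating the argument gives simple paths with arbitrarily many arcs, which is impossible. The case of a common target is the same, following arcs backwards.

By Step~2, $F_\ell$ can be nonzero only on arcs that join two bins. An arc from $x$ to $y$ lies on no path $P_e$ other than $P_{(x,y)}$. So \eqref{eq:cancel} gives $F_\ell=0$ for every $\ell$.
\end{proof}

Put $K=N(N-1)$. Call a flat cost \emph{generic} if its $dK$ off-diagonal axis entries satisfy no nontrivial homogeneous linear relation with integer coefficients of absolute value at most $K!$. This excludes finitely many hyperplanes. The generic costs therefore include an open dense subset of the box $(1,3/2)^{dK}$, and in particular they include rational costs. An explicit example has entries $1+p^{-1/2}$ for distinct primes $p\ge5$, because $1$ and the square roots of the primes are rationally independent.

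\begin{corollary}\label{cor:opt}
Let $c$ be a generic flat cost on $U^d$, and let $G=(V,A)$ be exact for $c$. Then:
\begin{enumerate}
\item[(a)] $|A|-|V|\ge dN^{d+1}-(d+1)N^d$;
\item[(b)] $|A|\ge(1-1/N)\,dN^{d+1}$;
\item[(c)] $|A|\ge dN^{d+1}$ if $G$ is uncapacitated and has $d+1$ parts, with the nodes $s_x$ in the first part, the nodes $t_x$ in the last, and every arc going from one part to the next.
\end{enumerate}
The graph of \cite{ABGV} attains (a) and (c). The graph on $X$ with one arc for each move attains (b).
\end{corollary}
\begin{proof}
In a realization of $\Delta_i$, take one shortest path for each of the $K$ pairs $a\ne b$. Their incidence vectors lie in the space $Z$ of that realization. If they were dependent, Cramer's rule would give a relation with integer coefficients of absolute value at most $K!$. Taking costs would give the same relation among the entries of $\Delta_i$. Hence $\beta(\Delta_i)\ge K$. Generic costs are nonresonant, so Theorem~\ref{thm:add} gives $\beta(G)\ge dN^d(N-1)$, which is (a).

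Lemma~\ref{lem:normal} gives $|V|\ge n$, and (b) follows. In case (c), shortest paths from $s_x$ to $t_x$ and from $s_y$ to $t_y$ are node-disjoint for $x\ne y$, since otherwise $c(x,y)+c(y,x)\le0$. Thus $|V|\ge(d+1)n$, and (a) applies.
\end{proof}

\paragraph{Distance transforms.} Consider a straight-line program that maps $\psi\in\RE^X$ to the $n$ values $\min_x(\psi(x)+c(x,y))$, using minima of two values and additions of real constants. After unused operations are removed, its graph is an exact network whose excess is the number of minima. For a generic flat cost it therefore needs $dN^d(N-1)$ minima, exactly the number used by Yates's algorithm.

\paragraph{Resonance.} Condition \eqref{eq:res} cannot be dropped from Theorem~\ref{thm:add}. Take the Hamming cost with $N=d=2$, where $\beta(\Delta_i)=2$. Join the two bins of even coordinate sum to the two of odd sum through one inner node, and join them back through another, with all arc costs $1/2$. This realization has excess $6$, while the formula gives $8$.

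\paragraph{Irregular grids.} If one gives up the factor $d$, a simple one-axis argument covers the squared Euclidean cost on some irregular grids. Put the bins of the first axis at algebraically independent points $\xi_a\in(0,1/2)$, and those of the other axes at integers. In an exact uncapacitated network, shortest paths for different lines along the first axis cannot meet. The numbers $(\xi_a-\xi_b)^2$ with $a<b$ are rationally independent, and each is a sum of arc costs. So every such line needs $\binom N2$ arcs of its own, and $|A|\ge N^{d-1}\binom N2$.

\section{Approximate Networks}
Corollary~\ref{cor:opt} uses costs with many digits. We now show that the order $dN^{d+1}$ persists at modest precision. Call an uncapacitated network \emph{$\eps$-accurate} for $c$ if $\CW_c\le\Phi_G\le(1+\eps)\CW_c$. Equivalently, it has no negative cycle and $c(x,y)\le\dist(s_x,t_y)\le(1+\eps)c(x,y)$ for all $x,y$.

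\begin{theorem}\label{thm:apx}
Let $N\ge4$, $d\ge1$ and $0<\eps\le1/100$. The maximum, over flat costs on $U^d$, of the least number of arcs of an $\eps$-accurate uncapacitated network is
\[
\Theta\left(dN^{d+1}\min\left\{1,\frac{\log(1/\eps)}{\log N}\right\}\right),
\]
with absolute constants. The lower bound holds for a cost that has the same symmetric metric on every axis, with rational entries of $O(\log(1/\eps))$ bits.
\end{theorem}

The one-dimensional ingredient is a standard counting argument, proved in the Additional Material. Split $U$ into $U_0$ and $U_1$, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.

\begin{lemma}\label{lem:count}
There is an absolute constant $\gamma>0$ such that, for all integers $N\ge4$ and $Q\ge2$, some matrix $M\in\{0,\dots,Q-1\}^{U_0\times U_1}$ has the following property. Suppose that a digraph with real arc costs and no negative cycle has distinct nodes $\hat a$ $(a\in U_0)$ of in-degree zero and $\hat b$ $(b\in U_1)$ of out-degree zero, with
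\[
0\le\dist(\hat a,\hat b)-1-\frac{M_{ab}}{4Q}\le\frac1{16Q}\quad\text{for all }a,b.
\]
Then it has at least $\gamma N^2\log Q/\log(NQ)$ arcs.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
\emph{Upper bound.} We use Lupanov's method of grouping columns \cite{Lup}. Let $k=\lfloor\log N/(2\log(1/\eps))\rfloor$. If $k=0$, the graph of \cite{ABGV} suffices. Otherwise, round the off-diagonal entries of $\Delta_i$ up to $1+\eps\mathbb Z$. The rounded matrix has at most $1/\eps$ distinct entries.

Split its columns into $\lceil N/k\rceil$ groups of at most $k$. On each group the rows show at most $\eps^{-k}\le\sqrt N$ patterns. Create a node for each group and pattern, with arcs to the columns of the group whose costs are given by the pattern. Join each row, at cost zero, to its pattern in each group. This takes at most $\lceil N/k\rceil(N+k\sqrt N)=O(N^2/k)$ arcs. Substitute these graphs for the $dN^{d-1}$ complete bipartite graphs in the network of \cite{ABGV}.

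\emph{Lower bound.} Let $Q=\lfloor1/(20\eps)\rfloor$ and take $M$ from Lemma~\ref{lem:count}. On every axis put $\Delta(a,b)=\Delta(b,a)=1+M_{ab}/(4Q)$ for $a\in U_0$ and $b\in U_1$. Set the other off-diagonal entries to $1$ and the diagonal to $0$. Let $G$ be $\eps$-accurate for this cost.

A \emph{test line} is a line with an even number of its fixed coordinates in $U_1$. There are
\[
\frac d2\left(N^{d-1}+(|U_0|-|U_1|)^{d-1}\right)\ge\frac d2N^{d-1}
\]
test lines. A \emph{test move} is a move from $U_0$ to $U_1$ on a test line. For each test move $(x,y)$, fix a simple shortest path from $s_x$ to $t_y$.

Suppose that the paths of test moves $(x,y)$ and $(x',y')$ on different lines meet. Then $c(x,y')+c(x',y)\le\frac52(1+\eps)<3$. Parity gives $x\ne y'$ and $x'\ne y$. The moves are not opposite, because both go from $U_0$ to $U_1$. By Lemma~\ref{lem:moves}, a node on test paths of two different lines is therefore of exactly one of two types. It has \emph{source type} if all test moves through it have the same source, and \emph{target type} if they all have the same target. An arc on test paths of two different lines has two ends of the same type. Call an arc \emph{private} to $\ell$ if it lies on a test path of $\ell$ and of no other line, and let $E_\ell$ count these arcs.

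Consider the path of a test move $(x,y)$ on $\ell$, which changes $a$ into $b$. Let $v$ be its last node that is $s_x$ or has source type. Let $v'$ be the first node from $v$ onwards that is $t_y$ or has target type. No arc between $v$ and $v'$ has a head of source type or a tail of target type, so all these arcs are private. There is at least one of them. Indeed, $s_x\ne t_y$, and since $|U_0|,|U_1|\ge2$, the node $s_x$ cannot have target type and $t_y$ cannot have source type.

Form a digraph from the private arcs of $\ell$ and new nodes $\hat a,\hat b$. For each test move on $\ell$, add an arc $(\hat a,v)$ of cost $\dist_G(s_x,v)$ and an arc $(v',\hat b)$ of cost $\dist_G(v',t_y)$, without repeating arcs. At most $N$ added arcs have $v=s_x$ or $v'=t_y$. Every other added arc is determined by a tail of source type or a head of target type of a private arc. So the digraph has at most $3E_\ell+N$ arcs.

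Its walks correspond to walks in $G$, and the test paths keep their costs. Hence $\dist(\hat a,\hat b)=\dist_G(s_x,t_y)$, which exceeds $\Delta(a,b)$ by at most $5\eps/4\le1/(16Q)$. Lemma~\ref{lem:count} gives
\[
3E_\ell+N\ge\gamma N^2\log Q/\log(NQ).
\]
The right side is at least $2N$ once $N$ exceeds an absolute constant. For smaller $N$ we use $E_\ell\ge1$. In both cases $E_\ell=\Omega(N^2\log Q/\log(NQ))$. Summing over the test lines proves the bound, since $\log Q=\Theta(\log(1/\eps))$.
\end{proof}

\section{Separable Costs with Much Smaller Networks}
If the off-diagonal entries of $\Delta_i$ are rationally independent, then in an exact uncapacitated network the shortest paths of each line along axis $i$ use at least $N(N-1)$ arcs, provided that the diagonals vanish. It is tempting to multiply this by the number of lines for every such cost. The next theorem shows that this would be wrong by a factor $N^{1-o(1)}$ when $d\ge3$.

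\begin{theorem}\label{thm:small}
Fix $d\ge2$. For every sufficiently large $N$ there are an axis cost $\Delta^0$ on $U$, zero on the diagonal and positive elsewhere, and a number $\eta=\eta(N,d)>0$ with the following property. Every separable cost with $\max_{i,a,b}|\Delta_i(a,b)-\Delta^0(a,b)|\le\eta$ has an exact, acyclic, uncapacitated network with at most $N^{d+o(1)}$ arcs if $d\ge3$, and at most $N^{5/2+o(1)}$ arcs if $d=2$.
\end{theorem}

While it processes one axis, the network borrows the other coordinates as workspace and later restores them. This idea comes from catalytic computation \cite{BCKLS} and from Potechin's amortized branching programs \cite{Pot}. Evaluating a polynomial along a line in borrowed registers is the technique of Cook and Mertz \cite{CM}. A flow network cannot read its input again, so ours guesses the digits that it needs, and $\Delta^0$ is chosen to make every wrong guess expensive.

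\begin{lemma}\label{lem:poly}
For every real polynomial $p$ in $r$ variables of degree at most $D$, there are polynomials $w_0,\dots,w_D$, depending linearly on $p$, such that
\[
\sum_{k=0}^Dw_k(\tau+ka)=p(a)\quad\text{for all }\tau,a\in\RE^r.
\]
\end{lemma}
\begin{proof}
Let $p_q$ be the homogeneous part of degree $q$. The polynomial $k\mapsto p_q(\tau+ka)$ has degree at most $q$, and its coefficient of $k^q$ is $p_q(a)$. Its $q$-th finite difference is therefore $q!\,p_q(a)$. Take $w_k=\sum_{q=k}^D\frac{(-1)^{q-k}}{k!\,(q-k)!}\,p_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
First let $N=h^m$ with $h\ge2$ and $m\ge3$. Identify $U$ with $\{0,\dots,h-1\}^m$, and call $a_j$ the digit of $a\in U$ at \emph{level} $j$. Put
\[
\theta=\frac1{4dh^3},\qquad\lambda_j=\theta^{2j},\qquad\kappa_j=\theta^{2j+1},\qquad\Delta^0(a,b)=\sum_{j=1}^m\lambda_j(a_j-b_j)^2.
\]
Write $\Delta_i=\Delta^0+R_i$, and let $c^0$ be the separable cost with $\Delta^0$ on every axis.

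\emph{Counters.} Let $r=m-1$ if $d\ge3$, and $r=\lfloor(m-1)/2\rfloor$ if $d=2$. Let $D=r(h-1)$. The network is a chain of $d$ modules, each leading from one copy of $X$ to the next. Module $i$ has counters $\tau_1,\dots,\tau_r$. Counter $j$ consists of two digits of the other coordinates, read as an integer in $[0,h^2)$.
\begin{itemize}
\item If $d\ge3$, they are the digits at level $j+1$ on axes $i+1$ and $i+2$, modulo $d$.
\item If $d=2$, they are the digits at levels $2j$ and $2j+1$ on the other axis.
\end{itemize}
Within a module, different counters use different digits, and counter $j$ uses only levels greater than $j$. A counter may temporarily leave the range $[0,h^2)$.

\emph{Interpolation.} For $a,b\in U$, let $\omega(a,b)$ record the sums $u_j=a_j+b_j$ for $j\le r$ and the pairs $(a_j,b_j)$ for $j>r$. For fixed $\omega$, the value $R_i(a,b)$ is a function of $(a_1,\dots,a_r)$. Extend it by zero to $\{0,\dots,h-1\}^r$, and interpolate it by a polynomial of degree less than $h$ in each variable. Lemma~\ref{lem:poly} gives polynomials $w_{i,\omega,0},\dots,w_{i,\omega,D}$, which depend linearly on $R_i$.

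\emph{The modules.} We describe module $i$ as a program with choices. A node is a step of the program together with the memory content. An arc is a choice, and its cost is the stated payment. The memory initially holds a bin, whose $i$-th coordinate we call $a$. All chosen digits lie in $\{0,\dots,h-1\}$, and they are forgotten unless stated otherwise.
\begin{enumerate}
\item For $j=1,\dots,r$: choose $b'_j$, pay $\frac12\lambda_j(b'_j-a_j)^2+2\kappa_ja_j\tau_j$, and replace $a_j$ by $u_j=a_j+b'_j$.
\item For $j=r+1,\dots,m$: choose and store $b_j$, and pay $\lambda_j(b_j-a_j)^2$. The memory now holds a record $\omega$. Pay $w_{i,\omega,0}(\tau)$.
\item Perform rounds $k=1,\dots,D$. In round $k$, for $j=1,\dots,r$: choose $g_{jk}$, pay $\kappa_jg_{jk}^2$, and add $g_{jk}$ to $\tau_j$. At the end of the round, pay $w_{i,\omega,k}(\tau)$.
\item For $j=1,\dots,r$: choose $a'_j,b_j$ with $a'_j+b_j=u_j$ and $0\le\tau_j-Da'_j<h^2$. Pay $\frac12\lambda_j(b_j-a'_j)^2+\kappa_j\bigl(D(a'_j)^2-2a'_j\tau_j\bigr)$. Then replace $u_j$ by $b_j$ and $\tau_j$ by $\tau_j-Da'_j$.
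\item Forget $a_j$ for $j>r$. The memory again holds a bin, with $i$-th coordinate $b$.
\end{enumerate}
We discard the nodes that lie on no path through the whole chain.

\emph{Wrong guesses.} For $j\le r$, let $\tau_j^0$ be the value of counter $j$ on entering a module. Using $a_j+b'_j=a'_j+b_j$, the payments of that module that contain $\lambda_j$ or $\kappa_j$ add up to $\lambda_j(b_j-a_j)^2+S_j$, where
\[
S_j=\lambda_j(a'_j-a_j)^2+2\kappa_j(a_j-a'_j)\tau_j^0+\kappa_j\sum_{k=1}^D(g_{jk}-a'_j)^2.
\]
Call the path \emph{faithful} at level $j$ of the module if $a'_j=g_{j1}=\dots=g_{jD}=a_j$. In that case $S_j=0$ and counter $j$ is restored. Otherwise $S_j\ge\kappa_j$. This is clear if $a'_j=a_j$, and if $a'_j\ne a_j$ then $S_j\ge\lambda_j-2h^3\kappa_j\ge\kappa_j$.

\emph{Exactness.} Every pair $(x,y)$ is joined by a path that is faithful everywhere. On it, module $i$ replaces $x_i$ by $y_i$ and restores the other coordinates. After round $k$ the counters hold $\tau^0+k(a_1,\dots,a_r)$, so the polynomial payments add up to $R_i(x_i,y_i)$. The path costs exactly $c(x,y)$.

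Now take a path from $x$ to $y$ that is unfaithful somewhere, and let $j$ be the least level at which this happens in any module. Digits at levels up to $j$ belong only to counters of index less than $j$, all of which are restored. At these levels, module $i$ therefore starts from the digits of $x_i$ and ends with those of $y_i$. At every greater level, the payments of each module have a nonnegative sum. Apart from the polynomial payments, the path thus costs at least
\[
c^0(x,y)-dh^2\sum_{j'>j}\lambda_{j'}+\kappa_j\ \ge\ c^0(x,y)+(1-2dh^2\theta)\kappa_j\ \ge\ c^0(x,y)+\frac{\kappa_r}2.
\]
The graph is finite and does not depend on the $R_i$, while the polynomial payments and $c-c^0$ depend linearly on them. So for small enough $\eta$, every unfaithful path costs more than $c(x,y)$.

\emph{Size.} Each $u_j$ takes fewer than $2h$ values, and each counter takes at most $h^2+D(h-1)\le mh^2$ values. At most $m-r$ extra digits are stored. Each step therefore has at most $N^d(2m)^mh^{m-r}$ nodes, of out-degree at most $h$. A module has $O(m^2h)$ steps. The number of arcs is
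\[
O\bigl(d\,m^2h^2(2m)^m\,h^{m-r}N^d\bigr).
\]

For general $N$, take $m=\lceil\sqrt{\ln N}\,\rceil$ and $h=\lceil N^{1/m}\rceil$. Embed $U$ in $\{0,\dots,h-1\}^m$, extend each $R_i$ by zero, and use the network of the larger grid. Here $h^m\le2^mN=N^{1+o(1)}$, and both $h$ and $(2m)^m$ are $N^{o(1)}$. Finally, $m-r=1$ if $d\ge3$, and $m-r\le m/2+1$ if $d=2$.
\end{proof}

\section{Conclusions}
As a reduction for all separable costs, the $(d+1)$-partite graph of \cite{ABGV} leaves almost nothing to gain. On an open set of costs, no exact flow network has fewer arcs minus nodes, and none saves more than a fraction $1/N$ of the arcs. For uncapacitated networks, a relative error that is polynomially small in $N$ saves only a constant factor in the worst case.

Substantial savings must therefore use more than separability. Theorem~\ref{thm:small} shows that they can survive arbitrary separable perturbations of the cost, although its neighbourhood is very small and we make no practical claim for it. Our lower bounds concern networks fixed before the histograms are known. They do not cover general linear programs, algorithms that adapt the network to $\mu$ and $\nu$, or the squared Euclidean cost on the regular grid.

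\section*{Additional Material}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $u$ be the uniform probability vector, and let $f$ be an optimal flow for $(u,u)$. Its cost is $0$. The residual graph contains each arc on which $f$ is below capacity, and the reverse, with negated cost, of each arc on which $f$ is positive. It has no negative cycle \cite{AMO}. In this proof, $\dist$ refers to the residual graph.

Let $x\ne y$ and $\mu=u+\alpha(\delta_x-\delta_y)$, with $\alpha>0$ small. A flow for $(\mu,u)$ differs from $f$ by residual cycles and by residual paths that carry $\alpha$ units from $s_x$ to $s_y$. Augmenting along a shortest such path is feasible for small $\alpha$. Hence $\Phi_G(\mu,u)=\alpha\dist(s_x,s_y)$.

We also have $\CW_c(\mu,u)=\alpha c(x,y)$. Moving $\alpha$ units from $x$ to $y$ attains this value, and integrating $c(z,z')\ge c(z,y)-c(z',y)$ shows that no coupling does better. Thus $\dist(s_x,s_y)=c(x,y)>0$, and the nodes $s_x$ are distinct.

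Call $v$ and $v'$ equivalent if $\dist(v,v')+\dist(v',v)=0$. Each class is connected and contains at most one $s_x$. Choose a representative of each class, taking $s_x$ when it is present, and write $\bar v$ for the representative of $v$. Give each residual arc $(v,v')$ of cost $q$ the new cost
\[
\dist(\bar v,v)+q+\dist(v',\bar v').
\]
Then contract each class and delete the arcs inside it. Every new arc represents a residual walk, so distances between representatives do not decrease. They do not increase either, because the corrections telescope along a path and the deleted arcs have nonnegative new costs. A remaining cycle of cost zero would make two different classes equivalent, so all cycles are positive.

Rename $s_x$ as $x$, and let $H$ be the component that contains the bins. It is a realization of $c$. If an arc of $G$ gives two residual arcs, its ends are equivalent. So the underlying undirected multigraph of $H$ is a minor of that of $G$. Taking minors does not increase the cyclomatic number, and both graphs are connected. Hence $\beta(H)\le\beta(G)$.
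\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $S$ be the least integer such that every matrix $M$ has a digraph as in the statement with at most $S$ arcs. The complete bipartite graph shows that $S\le N^2$.

Take such a digraph, and delete the nodes that cannot be reached from any $\hat a$. Put $\phi(\hat b)=0$ for $b\in U_1$, and $\phi(v)=\min_a\dist(\hat a,v)$ at every other node. In particular $\phi(\hat a)=0$. Add $\phi(v)-\phi(v')$ to the cost of each arc $(v,v')$. All costs become nonnegative, and the distances $\dist(\hat a,\hat b)$ do not change. These distances are less than $2$, so we may also replace every cost above $2$ by $2$.

Now round each cost down to a multiple of $1/(16QS)$. Each distance $\dist(\hat a,\hat b)$ is then within $1/(16Q)$ of $1+M_{ab}/(4Q)$, so the rounded digraph determines $M$. It has at most $2S$ nodes, which we number with the terminals first. The number of such rounded digraphs is at most
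\[
\bigl(4S^2(32QS+1)+1\bigr)^S=(NQ)^{O(S)}.
\]
There are $Q^{\lfloor N^2/4\rfloor}$ matrices, so $S=\Omega(N^2\log Q/\log(NQ))$. A matrix that requires $S$ arcs has the stated property.
\end{proof}

\end{document}
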